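\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cache}{\mathfrak{C}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Easy}{\mathrm{Easy}}
\newcommand{\plog}{\log^{O(1)}N}

\begin{document}

\title{A Polylogarithmic Threshold for Cache-Oblivious Emulation\\ under Limited Associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A program that knows the capacity $M$ and the block size $B$ can emulate a fully associative cache on a direct-mapped cache of capacity $O(M)$, at a constant factor in misses. We ask what is possible when it knows neither, on caches with power-of-two parameters and modulo mapping. We give a randomized cache-oblivious emulator for arbitrary programs with $N$ words of memory. For all $M$ and $B$ at once, its expected number of misses on a direct-mapped cache of capacity $O(M\log^8N)$ is within a factor $\plog$ of the misses of the program on an ideal cache of capacity $M$. Its overhead in time and space is also polylogarithmic. We then show that some polylogarithmic enlargement is necessary. If the cache is only $(\log N)^{1/2-\epsilon}$ times larger, every cache-oblivious emulator loses a factor $N^{\Omega(1)}$. For any constant associativity and enlargement, an emulator with slowdown $B^{o(1)}$ loses a factor $B^{1-o(1)}$ in misses. The lower bound allows data to be replicated and encoded arbitrarily. It holds for caches with $M\ge B^{2-o(1)}$, and for $M$ any fixed power of $B$ if the addresses used by the emulator do not depend on the values stored.
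\end{abstract}

\section{Introduction}

A model of computation is useful to the extent that bounds proved in it survive on the machines it stands for. The I/O model~\cite{AV} and the ideal-cache model~\cite{FLPR} describe a fast memory by its capacity $M$ and its block size $B$, and let a block reside anywhere in it. A hardware cache has a third parameter, its associativity $a$. The address of a block confines it to a set of $a$ frames, and in a \emph{direct-mapped} cache $a=1$. Blocks that share a set can evict one another while the rest of the cache is idle. Neither model sees these \emph{conflict misses}.

Sen, Chatterjee and Dumir~\cite{SCD} showed that conflict misses can cost a factor $B$, even on random inputs to multiway mergesort. They also gave a general remedy. Their Emulation Theorem copies the blocks in use into a contiguous buffer, and so turns any I/O algorithm into one with proportionally many misses on a direct-mapped cache. The size of the buffer is $M$ and the unit of copying is $B$.

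These are exactly the two numbers that a \emph{cache-oblivious} algorithm may not use. Such an algorithm is analyzed on an ideal cache, and its appeal is that one execution is efficient for every $M$ and $B$. Applying the Emulation Theorem ties it to a single cache again. Sen et al.\ therefore treated one cache-oblivious algorithm, funnel sort, by a separate argument. This paper addresses the general question: \emph{is there an emulation theorem that is itself cache-oblivious?}

The answer depends on the \emph{enlargement} $c$, the ratio of the capacity of the real cache to that of the ideal one. Throughout, cache parameters are powers of two, blocks are mapped to sets by the usual modulo rule, and $N$ is the number of words used by the program.
\begin{itemize}
\item
Enlargement $O(\log^8N)$ suffices. One randomized emulator runs any program so that, on all direct-mapped caches at once, the expected number of misses is within a factor $\plog$ of the ideal number. Time and space grow by a factor $\plog$. The caches need not be tall, and the program need not use a large part of each block that it touches.
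\item
Enlargement $(\log N)^{1/2-\epsilon}$ does not suffice. Every emulator then loses a factor $N^{\Omega(1)}$ on some direct-mapped cache. For constant $c$ a polynomial loss persists up to associativity $\Omega(\log\log N)$. More precisely, the product of the slowdown and the loss in misses is at least $B/\log B$, even if the block size is known to lie between $B$ and $B^{1+o(1)}$. This holds for all emulators on caches with $M\ge B^{2-o(1)}$. For taller caches we assume that the emulator's addresses do not depend on the values stored.
\end{itemize}
Thus full associativity is a real assumption in the ideal-cache model, and a polylogarithmic amount of slack is what it takes to remove it. The hard problem in the lower bound is simply that of storing an array and reading it online. The bound does not say that a particular batch problem, such as sorting, becomes harder.

Both results start from the same observation. An emulator that does not know $B$ cannot afford to copy a block when the program first touches it, since the program may use very little of it. It has to read the data where they already are. Our emulator keeps logarithmically many replicas, and reads from one that avoids conflicts in all caches together. The lower bound shows that with too little room, no way of storing the data offers enough such choices.

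The paper proceeds as follows. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} presents the emulation. Section~\ref{sec:lower} proves the lower bound, using a probability estimate that is derived in Appendix~\ref{app}. Section~\ref{sec:concl} lists what remains open.

\section{Related work}\label{sec:related}

The closest work is that of Sen et al.~\cite{SCD}. Besides the Emulation Theorem, it analyzes funnel sort with randomly placed buffers on direct-mapped caches with $M\ge B^{2+\epsilon}$, and notes that the emulation does not readily extend to several cache levels. Frigo et al.~\cite{FLPR} justify the ideal cache by maintaining an LRU cache in software with a hash table. For known $M$ and $B$, these techniques give constant enlargement and a constant factor in expected misses. Mehlhorn and Sanders~\cite{MS} use random starting addresses to control conflicts when many sequences are scanned.

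Bender et al.~\cite{BDFT} compare a randomly hashed set-associative LRU cache with a fully associative one, and find a threshold at logarithmic associativity. Their lower bounds include direct-mapped caches with sublogarithmic enlargement. They concern a cache that serves the original reference sequence, whereas ours allows the program to move, replicate and encode its data. Jurkiewicz et al.~\cite{JMN} study how cache-oblivious algorithms fare under another feature of real machines, address translation.

Brodal and Fagerberg~\cite{BF} and Silvestri~\cite{Sil} separate cache-oblivious from cache-aware algorithms for sorting and permuting on fully associative caches, with indivisible items. We follow them in measuring one execution with several block sizes.

Several of our tools are borrowed. The emulator combines path copying~\cite{DSST} with levels of geometrically growing size~\cite{BS}, rebuilt by sorting networks as in oblivious RAM~\cite{GO}. Replication is a classical way to avoid contention for memory modules~\cite{UW}, and replacing random access by sorting is standard in the I/O model~\cite{CGG}. The lower bound samples the memory at random, as in~\cite{KT,PTW}, and applies the theorem of Park and Pham~\cite{PP}.

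\section{The cache model}\label{sec:model}

The machine is a RAM with $w$-bit words, a constant number of registers, and a source of random bits. A word can hold an address or the index of a request. Logarithms are to base 2, and $M,B,a,c,N$ are always powers of two.

We write $\cache(M,B,a)$ for a cache with $s=M/(aB)$ sets of $a$ frames each. Address $x$ belongs to block $\lfloor x/B\rfloor$, which may reside only in set $\lfloor x/B\rfloor \bmod s$. The cache starts empty. An access to an absent block is a miss and loads the block. If its set is full, a victim is chosen by an arbitrary online policy that sees only addresses. The direct-mapped cache $\cache(M,B,1)$ is written $\cache(M,B)$. A program cannot observe the cache, so one execution can be measured on many caches, each of which sees all its accesses.

A \emph{request sequence} $\sigma$ consists of $T\ge1$ reads and writes to an array of $N$ words, initially zero. We let $Q_\sigma(M,B)$ denote its number of misses on the \emph{ideal cache}, which is fully associative and uses optimal replacement. An \emph{emulator} is a program with the following properties.
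\begin{enumerate}
\item It is given $N$, but no cache parameter.
\item It serves each request correctly before it receives the next one.
\item It may be randomized. The sequence $\sigma$ is independent of its random bits.
\end{enumerate}
Any program can be run on an emulator by passing on its memory references as requests, including the writes that load its input. An emulator is \emph{value-blind} if the addresses that it accesses do not depend on the values written by $\sigma$. What it stores at those addresses is unrestricted.

We need three elementary facts.

\begin{lemma}\label{lem:facts}
For any sequence of accesses:
\begin{enumerate}
\item[(a)] if $M'\ge M$, then $\cache(aM',B,a)$ has no more misses than $\cache(M,B)$;
\item[(b)] if $D$ is a power of two and $DB\le M$, then $\cache(M,B)$ has at most $D$ times as many misses as $\cache(M,DB)$;
\item[(c)] if a segment has $q$ misses on an empty direct-mapped cache, inserting it into the sequence adds at most $2q$ misses on that cache.
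\end{enumerate}
\end{lemma}

\begin{proof}
In a direct-mapped cache, an access hits exactly when the previous access to its set was to the same block. Such an access still hits if the sets are refined or given more frames, which proves (a). While a block stays in $\cache(M,DB)$, each of its $D$ sub-blocks misses at most once in $\cache(M,B)$, which proves (b). In (c), the segment has at most $q$ misses from any starting state. It changes at most $q$ sets, and each change causes at most one extra miss later.
\end{proof}

\section{Emulating the ideal cache obliviously}\label{sec:upper}

\begin{theorem}[Oblivious Emulation Theorem]\label{thm:upper}
There are a value-blind randomized emulator and numbers $c=O(\log^8N)$ and $\lambda=\plog$ with the following properties. Every sequence $\sigma$ of $T$ requests is served in at most $\lambda T$ steps and $\lambda N$ words. For all $M\ge B\ge1$ and all $M'\ge cM$, the expected number of misses on $\cache(M',B)$ is at most $\lambda\,Q_\sigma(M,B)$. The same bound holds on $\cache(aM',B,a)$ for every $a$.
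\end{theorem}

Recently used words will be kept near the beginning of memory, where they cannot conflict with one another. Other words will be read from one of several replicas. The choice of replica requires information about conflicts, and consulting a table for it would cause further conflicts. We avoid this circularity by computing the information in batches, and storing it on the path that leads to the data.

Let $N=2^\ell$, where we may assume $\ell\ge2$. Put
\[
h=\lceil(\ell+1)/2\rceil,\qquad d=\ell+1,\qquad n_j=4^{j+1}\ell,\qquad S_j=\kappa4^j,\qquad \mu_j=\Lambda S_j .
\]
Here $\kappa$ is the least power of four that is at least $100\ell^4d$, and $\Lambda$ is the least power of two that is at least $160\ell$. Note that $h\le\ell$.

\subsection{Generations}

Regard the array as the leaves of a complete binary tree, so that a block of size $2^b$ is a node of height $b$. A request \emph{visits} the $\ell+1$ nodes on the path from the root to its leaf. The nodes visited so far are represented by records, which are kept in \emph{generations} $G_0,\dots,G_h$. A node has at most one record in each generation, and the one in the generation of least index is \emph{current}. The records of $G_j$ are listed in preorder and numbered $S_j,S_j+1,\dots$. We call these numbers \emph{positions}.

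The current record of a node $x$ contains its name, its value if it is a leaf, the positions of the current records of its children, and the position of $x$ in every generation that contains $x$. It also contains the marks defined in Section~\ref{sec:choose}. All this takes $O(\ell)$ words.

A request is served as follows.
\begin{enumerate}
\item Walk down from the root, copying the current record of each visited node into $G_0$. Create the record if there is none.
\item Perform the read or write on the leaf in $G_0$.
\item Merge $G_0$ into $G_1$. Whenever a merge into $G_j$ leaves $|G_j|>n_j$, continue by merging $G_j$ into $G_{j+1}$.
\end{enumerate}
A merge into $G_j$ keeps the current record of each node of $G_{j-1}\cup G_j$, renumbers the records, corrects the stored positions, and empties $G_{j-1}$. All generations below $G_j$ are then empty. Every generation is closed under taking ancestors, so only the records of the new $G_j$ and the pointer to the root need correction.

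Right after a merge into $G_j$, that generation consists of the nodes visited since it was last emptied. By induction $|G_j|\le n_0+\dots+n_j\le 6\ell4^j$, so its positions lie in $[S_j,2S_j)$. Since $n_h\ge2N$, the last generation is never emptied. The schedule of merges and all positions depend on $\sigma$ alone.

\subsection{Placing the replicas}

Memory is divided into consecutive \emph{rows} of $D$ words, where $D=O(\ell^2)$ is a power of two. A row has $d+O(1)$ \emph{columns}, each wide enough for a record and a key. There are $d$ replica columns, a master column, a control column, and a constant number of work columns.

At the start we choose $\alpha_1,\dots,\alpha_d$ independently and uniformly from the multiples of $1/(4S_h)$ in $[1,2)$. The record in position $p$ is stored in the master column of row $p$. Unless it belongs to $G_0$, it also has a \emph{replica} $i$, for each $1\le i\le d$, in the $i$th replica column of row $\lfloor\alpha_ip\rfloor$. Thus $G_j$ occupies only rows in $[S_j,4S_j)$, and no two records collide. The $\alpha_i$, the pointer to the root and $O(\ell^2)$ counters are kept in the control column of the rows below $S_1$.

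Multiplying by $\alpha_i$ keeps nearby records together and scatters distant ones.

\begin{lemma}\label{lem:dilate}
Let $1\le p\le4S_h$ and $1\le y\le\mu$. For every real $v$,
\[
\Pr\bigl[\alpha_ip\in[v,v+y]+\mu\mathbb{Z}\bigr]\le 2y\left(\frac1\mu+\frac2p\right).
\]
\end{lemma}

\begin{proof}
The value $\alpha_ip$ is uniform on an evenly spaced grid in $[p,2p)$ whose spacing is at most 1. An interval of length $y$ therefore has probability at most $2y/p$. At most $p/\mu+2$ of the intervals meet $[p,2p)$.
\end{proof}

\subsection{Choosing a replica}\label{sec:choose}

A \emph{scale} is a pair $(J,b)$ with $1\le J\le h$, $0\le b\le\ell$ and $2^b\le4^J$. There are at most $2\ell^2$ scales, and the emulator attends to all of them. The following terms refer to a given scale.

Put $B=2^b$ and $k=4^J/B$. A \emph{band} is an aligned run of $B$ rows. The \emph{band cache} is $\cache(\mu_JD,BD)$, whose blocks are the bands. The \emph{prefix} consists of the rows below $4S_J$. A generation $G_j$ is \emph{cold} if $j>J$. Cold generations lie outside the prefix, and all others lie inside it.

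The requests are divided into \emph{epochs}. A new epoch begins after $G_J$ is emptied, and also with any request that would otherwise be the first to visit a $(k+1)$st node of height $b$ in the epoch. Cold generations do not change between the first and last requests of an epoch.

Let $x$ be a node of height $b$ that is visited in an epoch, and let $p$ be its position in some cold generation. For each $i$, the \emph{extent} $(x,p,i)$ consists of the five bands starting with band $\lfloor\alpha_ip/B\rfloor$. The descendants of $x$ in that generation have positions in $[p,p+2B)$, so their $i$th replicas all lie in this extent. Two extents \emph{clash} if a band of one and a different band of the other map to the same set of the band cache. An epoch has at most $k\ell d$ extents, and none clashes with itself.

For each scale $(J,b)$, the record of a node $x$ of height $b$ holds the number of the epoch in which $x$ was last visited, and a set $F_J(x)\subseteq\{1,\dots,d\}$ of \emph{marks}. The epoch numbers allow the emulator to recognize first visits, and hence to track the epochs with two counters per scale. The marks obey two rules.
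\begin{quote}
\textbf{R1.} When the walk reaches $x$ for the first time in an epoch, $F_J(x)$ is cleared.

\textbf{R2.} A merge into $G_j$ does the following for every scale with $J\ge j$. It examines the extents of the nodes of height $b$ in the new $G_j$ that have been visited in the current epoch. Whenever two of them, $(x,p,i)$ and $(y,q,i')$, clash and $i'\le i$, it adds $i$ to $F_J(x)$. Here $x=y$ is allowed.
\end{quote}
Suppose that the walk is about to read node $z$ from position $p$ of $G_j$. Replica $i$ is \emph{admissible} if both of the following hold.
\begin{quote}
\textbf{A1.} For all $1\le J<j$ we have $\lfloor\alpha_ip\rfloor\bmod\mu_J\ge4S_J$.

\textbf{A2.} No set $F_J(x)$ of a proper ancestor $x$ of $z$ contains $i$.
\end{quote}
The ancestors are already in $G_0$, so these tests touch only rows below $S_1$. The emulator reads the first admissible replica, and we call the read \emph{successful}. If there is none, it reads replica 1, which gives the correct record but may be slow.

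\begin{lemma}\label{lem:clash}
Let $(x,p,i)$ and $(y,q,i')$ be extents of one scale and epoch, with $i'\le i$. Conditioned on any values of $\alpha_1,\dots,\alpha_{i-1}$, they clash with probability at most $11/(\kappa k)$.
\end{lemma}

\begin{proof}
A clash implies $|\alpha_ip-\alpha_{i'}q-t\mu_J|<5B$ for some integer $t\ne0$. Suppose $i'<i$. Then $\alpha_{i'}q$ is fixed and $p\ge4S_J$, so by Lemma~\ref{lem:dilate} the probability is at most $20B/\mu_J+10B/S_J$. Suppose $i'=i$. Then a clash requires $|p-q|\ge\mu_J/4$, and the lemma applied to $|p-q|$ gives the bound $180B/\mu_J$. Both bounds are at most $11B/S_J=11/(\kappa k)$.
\end{proof}

\begin{lemma}\label{lem:success}
Each read of a record during a walk is unsuccessful with probability at most $1/(2N)$.
\end{lemma}

\begin{proof}
Call $i$ \emph{bad} if A1 fails for it, or if, at some scale, an extent $(x,p',i)$ of a proper ancestor $x$ clashes with an extent $(y,q,i')$ of the same epoch with $i'\le i$. By R1 and R2, every inadmissible replica is bad. The epochs and positions are fixed by $\sigma$, so whether $i$ is bad depends only on $\alpha_1,\dots,\alpha_i$. Condition on $\alpha_1,\dots,\alpha_{i-1}$.

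For $J<j$ we have $p\ge4S_J$, so A1 can fail for $J$ only if $p\ge\mu_J/2$. By Lemma~\ref{lem:dilate} it fails with probability at most $8S_J\cdot5/\mu_J=40/\Lambda$. The sum over $J$ is at most $1/4$. At each scale there are at most $\ell$ choices of $(x,p')$ and $k\ell d$ choices of $(y,q,i')$. By Lemma~\ref{lem:clash}, the probability of a clash at any scale is at most $2\ell^2\cdot11\ell^2d/\kappa<1/4$. Hence $i$ is bad with conditional probability at most $1/2$, and all $d$ replicas are bad with probability at most $2^{-d}$.
\end{proof}

\subsection{Merging without thrashing}

Even copying one array to another can thrash in a direct-mapped cache, so the merges need some care.

\begin{lemma}\label{lem:merge}
A merge into $G_j$, including rule R2 and the writing of the replicas, can be done in $4^j\plog$ steps within the rows below $4S_j$. It causes $(4^j/B)\plog$ misses on the initially empty band cache of any scale with $J<j$.
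\end{lemma}

\begin{proof}
Put $S=4S_j$, which is a power of four, and $\mu=\mu_J$. Note that $\mu\ge16B$. We use two kinds of passes over the rows $[0,S)$. Each takes $O(SD)$ steps and keeps its parameters in registers.

A \emph{sweep} goes through the rows in either direction, and at each row accesses only that row and the preceding one. It causes $O(S/B)$ misses.

A \emph{shift} copies a column into another column, displaced cyclically by $\pm\tau$ rows, where $\tau$ is a power of two. We first copy to an intermediate column with displacement $\delta=(S-1)/3$, and then copy from there with displacement $\pm\tau-\delta$. If $\mu>S$, no two of the bands involved share a set. Otherwise $\mu$ divides $S$, and $S/3\equiv\pm\mu/3\pmod\mu$. Also $\tau\bmod\mu$ is one of $0,\mu/2,\mu/4,\dots$. Both displacements are therefore at distance at least $\mu/12-1/3\ge B$ from every multiple of $\mu$. So the source and the target are always in different sets, and the shift causes $O(S/B)$ misses.

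A stage of Batcher's bitonic network~\cite{Bat} compares each row $u$ with row $u+\tau$ or $u-\tau$, for one power of two $\tau$. It can be carried out by two shifts and a sweep. A column can thus be sorted in $O(\log^2S)$ passes. Sorting in turn gives a batched \emph{lookup}, in which every row names a key and receives the matching entry of a table of at most $S/2$ entries. For half of the rows at a time, we sort the queries together with the table, pass each entry to its queries by a sweep, and sort back.

Now sort $G_{j-1}\cup G_j$ in preorder, with current records first among equals. Discard the duplicates by a sweep, close the gaps by another sort, and number the records. Lookups correct the positions of the children. For R2, take one scale at a time. Use a lookup to list the tuples consisting of a relevant extent and one of its bands. There are at most $5\ell d|G_j|\le S/2$ of them. Sort them by cache set and then by replica number. A tuple with replica number $i$ produces a mark exactly when the tuples of its set with replica number at most $i$ include two different bands. A forward and a backward sweep decide this. A sort by node, a sweep and a lookup deliver the marks to the records. Finally, one lookup per column writes the master copy and the replicas.

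This makes $\plog$ passes in all, with $\plog$ accesses to the control column between them. The passes never depend on the cache on which they are measured.
\end{proof}

\subsection{Bounding the misses}

Rule R2 finds a clash only when both nodes take part in the same merge. We show next that this happens before the clash has done much harm. Fix a scale. Call a read \emph{regular} if it is successful and fetches a node of height less than $b$ from a cold generation. A regular read \emph{uses} the extent given by its ancestor of height $b$, its generation and its replica.

\begin{lemma}\label{lem:alternate}
Fix an epoch, a set of the band cache, and clashing extents $e$ and $f$. In the sequence of regular reads of this epoch that fall in this set, a read that uses $f$ is immediately followed by a read that uses $e$ at most $\ell$ times.
\end{lemma}

\begin{proof}
Let $e$ and $f$ belong to the nodes $x$ and $y$. Every merge between two requests of the epoch is into some $G_j$ with $j\le J$. Say that $x$ and $y$ \emph{meet} at such a merge if both have been visited in the epoch and both are in the new $G_j$. By R2 and A2, one of $e$ and $f$ is not used in the epoch after they meet.

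If $x=y$, they meet right after the first request that visits $x$, unless the epoch ends there. One of the two extents is thus used only during that request, and hence at most $\ell$ times.

Suppose that $x\ne y$ and that there are $s$ occurrences. They give requests $t_1<\dots<t_{2s}$ that visit $y$ and $x$ alternately, and the nodes have not met before $t_{2s-1}$. Let $\gamma_u\ge1$ be the largest $j$ such that a merge into $G_j$ takes place between $t_u$ and $t_{u+1}$. At the time of $t_{u+1}$, the node visited by $t_u$ belongs to $G_{\gamma_u}$. If $\gamma_{u+1}\ge\gamma_u$, the next merge into $G_{\gamma_u}$ takes place before $t_{u+2}$ and brings in the node visited by $t_{u+1}$, so the nodes meet. Therefore $\gamma_1>\gamma_2>\dots>\gamma_{2s-2}$. This gives $2s-2\le h$, and so $s\le\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The emulator is correct and value-blind by construction, and it uses $4S_hD\le16\kappa DN$ words. A walk takes $\plog$ steps. There are $T$ merges into $G_1$, and at most $T(\ell+1)/n_j$ into $G_{j+1}$ for $j\ge1$. The time bound now follows from Lemma~\ref{lem:merge}.

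Put $c=4\Lambda\kappa D=O(\ell^8)$ and $Q=Q_\sigma(M,B)$. If $B>N$, the whole memory of the emulator lies in the first $c$ blocks, and there are at most $c$ misses. So let $B=2^b\le N$. If $\sigma$ touches fewer than $M/B$ blocks, reduce $M$ to the least power of two that holds them all, which does not change $Q$. We may thus assume that $M\le N$ and $M/B\le2Q$. Choose $J$ with $4^J\in\{2M,4M\}$. Then $(J,b)$ is a scale and $\mu_JD\le cM$. By Lemma~\ref{lem:facts}(a) and (b), it suffices to show that its band cache has $Q\plog$ expected misses.

Cut $\sigma$ greedily into $\Phi$ \emph{phases}, each touching at most $k$ blocks of size $B$. Every phase but the last touches exactly $k\ge2M/B$ blocks, and costs the ideal cache at least $k/2$ misses. Since $k\le8Q$, we have
\[
k\Phi\le2Q+k\le10Q .
\]
A phase visits at most $k(2B+\ell)\le n_J/2$ nodes. Let $j\ge J$. Each emptying of $G_j$ ends a period in which more than $n_j$ nodes were visited, and such a period contains at least $2\cdot4^{j-J}$ phase boundaries. So $G_j$ is emptied at most $\Phi4^{J-j}$ times. An epoch that is ended by a $(k+1)$st node has a phase boundary right after one of its requests. Hence there are at most $2\Phi$ epochs.

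We first set aside two kinds of accesses, which Lemma~\ref{lem:facts}(c) allows us to charge separately.

\emph{Merges into cold generations.} By Lemma~\ref{lem:merge}, their total cost is at most
\[
\sum_{j=J}^{h-1}\Phi4^{J-j}\cdot\frac{4^{j+1}}{B}\plog=k\Phi\plog .
\]

\emph{Reads from cold generations that are not regular.} Once a node is visited, its current record is not cold until $G_J$ is emptied. So each node is read from a cold generation at most once per epoch. At most $k(\ell+1)$ of these reads are of nodes of height at least $b$. The tree has fewer than $2N$ nodes, so by Lemma~\ref{lem:success} the expected number of unsuccessful ones is at most 1. Each read consists of $O(\ell)$ accesses, and the expected total cost is $O(k\Phi\ell^2)$.

What remains consists of accesses to the prefix and regular reads. The $4\kappa k$ bands of the prefix map to distinct sets, and by A1 no regular read falls in those sets. The prefix therefore accounts for at most $4\kappa k$ misses.

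In one epoch the regular reads fall in at most $5k\ell d$ sets, and we allow one miss for the first read in each. Any other miss immediately follows, within its set, a regular read of a different band. The two reads then use clashing extents. By Lemma~\ref{lem:alternate}, an ordered pair of clashing extents accounts for at most $\ell$ misses in each of five sets. By Lemma~\ref{lem:clash}, the expected number of such pairs is at most $(k\ell d)^2\cdot11/(\kappa k)\le k$. So the regular reads cost $O(k\ell^2)$ expected misses per epoch.

The total is $k\Phi\plog=Q\plog$, as required.
\end{proof}

Cache-oblivious bounds usually satisfy the regularity condition of Frigo et al.~\cite{FLPR}, and then the enlargement can be absorbed into the overhead.

\begin{corollary}
Suppose that a program with $N$ words of memory has at most $q(M,B)$ ideal-cache misses whenever $M\ge M_0(B)\ge B$, and that $q(M,B)=O(q(2M,B))$ in this range. Then its emulation has $q(M,B)\plog$ expected misses on $\cache(M,B)$ whenever $M\ge cM_0(B)$, where $c=O(\log^8N)$.
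\end{corollary}

\begin{proof}
Apply the theorem with capacity $M/c$, and note that $q(M/c,B)\le c^{O(1)}q(M,B)$.
\end{proof}

\section{A lower bound for small enlargement}\label{sec:lower}

The notation of Section~\ref{sec:upper} is not used from here on. In this section the emulator may also perform arbitrary computations on its registers at no cost, as in the cell-probe model.

\begin{theorem}\label{thm:lower}
Fix $\theta\ge1$ and let $B$ be sufficiently large. Let $a,c,k$ be powers of two with
\[
a(16c)^{a+1}\le\frac{\log B}{(\log\log B)^3}\qquad\text{and}\qquad\sqrt B\le k\le B^\theta .
\]
There is an $L=O(\log B/\log\log B)$ for which the following holds. Let $\rho_1,\rho_2\ge1$, and consider an emulator for $N=k^2B^2$ whose expected number of misses, on every sequence $\sigma$ of $T$ requests, is
\begin{enumerate}
\item[(i)] at most $\rho_1T$ on $\cache(ck,1,a)$, and
\item[(ii)] at most $\rho_2\,Q_\sigma(M',B')$ on $\cache(cM',B',a)$, whenever $B\le B'\le2^LB$ and $M'\ge kB'$.
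\end{enumerate}
If $k\le B/(4c)$, or if the emulator is value-blind, then $\rho_1\rho_2\ge B/\log B$.
\end{theorem}

\begin{remark}
Condition (i) holds if the emulator takes $\rho_1T$ expected steps. It also holds, whatever the running time, if the emulator has at most $\rho_1Q_\sigma(k,1)$ expected misses on that cache. The choice $k=B/(4c)$ covers all emulators, and involves only caches whose capacity is at least their block size to the power $2-o(1)$. Larger $k$ gives any polynomial aspect ratio for value-blind emulators. For constant $c$, the theorem allows $a$ to be a small constant times $\log\log B$.
\end{remark}

\begin{corollary}\label{cor:threshold}
Fix $\epsilon>0$, let $N$ be a large power of $64$, and let $c\le(\log N)^{1/2-\epsilon}$. If an emulator has at most $\rho\,Q_\sigma(M,B)$ expected misses on $\cache(cM,B)$ for all $\sigma$ and all $M\ge B$, then $\rho\ge N^{1/6-o(1)}$.
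\end{corollary}

\begin{proof}
Apply the theorem with $a=1$, $B=N^{1/3}$, $k=\sqrt B$ and $\rho_1=\rho_2=\max(\rho,1)$.
\end{proof}

The hard sequence repeatedly chooses $k$ random blocks of the array and reads a small part of each. Condition (i) prevents the emulator from copying these blocks. Condition (ii), applied to one very large cache, confines it to $cN$ words of memory. Within that space it must find a representation of the $k$ blocks that is free of conflicts for $L+1$ block sizes together. We will show that there usually is none.

\subsection{Sets that fit in all the caches}

Divide the array into $R=k^2B$ \emph{pages} of $B$ words, and divide the memory of the emulator into \emph{units} of $B$ words. Pages and units have $\beta=Bw$ bits. Let $K\ge1$ be the absolute constant of Theorem~\ref{thm:pp} in the appendix, and put
\begin{gather*}
m=ck,\qquad n=cR,\qquad \Delta=\lceil1000Kc\log n\rceil,\\
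g=\log(16c),\qquad L=g\,\bigl\lceil15a(16c)^{a+1}\ln\Delta\bigr\rceil .
\end{gather*}
Both $g$ and $\ln\Delta$ are $O(\log\log B)$, so $L=O(\log B/\log\log B)$.

For $0\le b\le L$ let $\cache_b=\cache(m2^bB,2^bB,a)$. This cache has $m$ frames, and it maps unit $u$ to set $\lfloor u/2^b\rfloor\bmod(m/a)$. A set $I$ of units \emph{fits} if, for every $b$, no set of $\cache_b$ receives more than $a$ of the blocks that meet $I$. A set that fits has at most $m$ units, and all its subsets fit. A \emph{large block} is an aligned run of $2^L$ units.

Let $\Omega$ be a union of large blocks that contains $n$ units. A \emph{decoding relation} on $\Omega$ assigns a set of pages $\Det(X,S)$ to each sequence $X$ of fewer than $k$ pages and each $S\subseteq\Omega$, subject to two conditions.
\begin{quote}
\textbf{D1.} If $S\subseteq S'$, then $\Det(X,S)\subseteq\Det(X,S')$.

\textbf{D2.} $|\Det(X,S)|\le4|S|+R/1000$.
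\end{quote}
One should think of $\Det(X,S)$ as the pages about which the units in $S$ reveal a great deal, once the pages in $X$ are known. For a tuple $x=(x_1,\dots,x_k)$ of pages, write $x_{<i}=(x_1,\dots,x_{i-1})$. We say that $x$ is \emph{served} if there is a set $I\subseteq\Omega$ that fits and satisfies $x_i\in\Det(x_{<i},I)$ for at least $3k/4$ indices $i$.

\begin{lemma}\label{lem:served}
For every $\Omega$ and every decoding relation on it, a uniformly random $k$-tuple of pages is served with probability at most $1/4$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\subsection{The hard sequence}

Suppose, for a contradiction, that $\rho_1\rho_2<B/\log B$. Put $r=\lceil2\cdot10^4(L+2)\rho_2\rceil$. Since $L=o(\log B)$, we have $\rho_1r=o(B)$.

The sequence first fills the array, from left to right, with uniformly random contents $A$. We write $A_\xi$ for the contents of page $\xi$, and $A_X$ for those of a sequence of pages. Then come $N$ independent \emph{rounds}. A round chooses a uniformly random tuple $x$ of $k$ pages and makes $kr$ reads. Each read chooses one of the $kB$ pairs $(i,o)$ uniformly and independently, and asks for word $o$ of page $x_i$. Thus $T\le2Nkr$, and
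\[
Q_\sigma(k2^bB,2^bB)\le2kN\quad(0\le b\le L),\qquad Q_\sigma(N,2^LB)\le N/B .
\]
We apply (ii) to $\cache_0,\dots,\cache_L$ and to the large cache $\cache_*=\cache(cN,2^LB,a)$.

Give each request its own string of random bits. These strings, together with any random bits of the replacement policies, will be called the \emph{coins}. Choose one of the $Nkr$ reads uniformly at random, call it $t$, and let $x$ be the tuple of its round. Call a pair $(i,o)$ \emph{dirty} if asking for it at time $t$ would cause a miss in one of $\cache_0,\dots,\cache_L,\cache_*$. Consider the following events.
\begin{quote}
\textbf{E1.} The pages $x_1,\dots,x_k$ are distinct.

\textbf{E2.} The cache $\cache_*$ has no miss during the round.

\textbf{E3.} The emulator accesses at most $kB/100$ distinct words during the round.

\textbf{E4.} At most $kB/100$ pairs are dirty.
\end{quote}
E1 fails with probability at most $k^2/R=o(1)$. By (ii), E2 fails with probability at most $\rho_2/B=o(1)$. The number of distinct words accessed in a round is at most $ck$ plus the number of misses of $\cache(ck,1,a)$ in it. By (i) its expectation is at most $ck+2\rho_1kr=o(kB)$, so E3 fails with probability $o(1)$. The read at time $t$ is uniform over the pairs, given the coins, $x$ and the past. So by (ii) the expected fraction of dirty pairs is at most $(L+2)\rho_2\cdot2kN/(Nkr)\le10^{-4}$, and E4 fails with probability at most $1/100$. All four events therefore hold with probability at least $0.9$.

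Let $\Omega$ consist of the units in $\cache_*$ at the start of the round, padded in a fixed way with other large blocks to $n$ units. For $S\subseteq\Omega$, let $Z_S$ be the contents of the units in $S$ at the start of the round. Neither $\Omega$ nor $Z$ depends on $x$. Let $I$ be the set of units of $\Omega$ that are present in all of $\cache_0,\dots,\cache_L$ just before read $t$. Clearly $I$ fits.

\begin{lemma}\label{lem:decode}
There is a decoder, depending only on the coins, that maps a set of units, their contents and an advice string of $k\beta/16$ bits to a list of $k$ strings of $\beta$ bits. If E2--E4 hold, then for some advice string it maps $I$ and $Z_I$ to $A_x$.
\end{lemma}

\begin{proof}
The advice gives $t$, the registers, the tuple $x$, and the address and present contents of every word accessed in the round before read $t$. It also gives a bitmap of the dirty pairs and the answers for those pairs. By E3 and E4 this takes at most $(3/100+1/w+O(1/B))k\beta\le k\beta/16$ bits.

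For each pair that is not dirty, the decoder simulates the emulator on that request from its state at time $t$. Such a request accesses only words that are present in all $L+2$ caches, and by E2 these lie in units of $I$. Their contents at time $t$ are either listed in the advice or unchanged from $Z_I$. On inputs for which this procedure is undefined, the decoder outputs zeros.
\end{proof}

\subsection{Completing the proof}

It remains to extract a decoding relation that does not depend on $x$, and for which E1--E4 imply that $x$ is served.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the coins, on the number of the chosen round, and on the addresses of all requests before that round. The tuple $x$ and the contents $A$ remain uniform and independent.

\emph{Value-blind emulators.} Here $\Omega$ is now fixed and $Z$ is a function of $A$. Let $H$ denote entropy over the choice of $A$, and define
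\[
\Det(X,S)=\{\xi\notin X:\ H(A_\xi\mid Z_S,A_X)\le\beta/2\}.
\]
Condition D1 is clear. The pages are independent, so the sum over $\xi\notin X$ of the mutual informations of $A_\xi$ and $Z_S$ given $A_X$ is at most $H(Z_S)\le|S|\beta$. Hence $|\Det(X,S)|\le2|S|$, which gives D2.

The set $I$ and the events E1--E4 do not depend on $A$. Fix $x$, $t$ and the reads of the round so that the events hold. By Lemma~\ref{lem:decode} and the chain rule,
\[
\sum_{i=1}^kH(A_{x_i}\mid Z_I,A_{x_{<i}})=H(A_x\mid Z_I)\le k\beta/16 .
\]
At most $k/8$ of the terms exceed $\beta/2$. Together with E1, this shows that $x$ is served.

\emph{Arbitrary emulators, with $k\le B/(4c)$.} Now addresses may depend on $A$, so we condition on $A$ as well and replace entropy by counting. This fixes $\Omega$ and $Z$. For $I'\subseteq\Omega$, let $V(I',X)$ be the number of advice strings for which the decoder, given $I'$ and $Z_{I'}$, outputs a list that begins with $A_X$. Put $\xi$ in $\Det(X,S)$ if $\xi\notin X$ and there is an $I'\subseteq S$ with $|I'|\le m$ such that
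\[
V(I',(X,\xi))\ge2^{-\beta/4}\,V(I',X)>0 .
\]
Again D1 is clear. If E1--E4 hold, then as $X$ runs through the prefixes of $x$, the count $V(I,X)$ decreases from $2^{k\beta/16}$ to a value that is at least 1. It can drop by a factor of more than $2^{\beta/4}$ at most $k/4$ times. So $x$ is served.

We claim that D2 holds for all but an $o(1)$ fraction of the arrays $A$. Suppose that it fails for $X$ and $S$, and put $Y=\Det(X,S)$. Then $A$ has the following description.
\begin{itemize}
\item Give $X$, $Y$ and $|S|$, in $2R$ bits.
\item Give the addresses and contents of the units in $S$, in at most $2|S|\beta$ bits.
\item Give the pages outside $Y$, which include those of $X$, in $(R-|Y|)\beta$ bits.
\item For each $\xi\in Y$, give its set $I'$. There are at most $(n+1)^m\le2^{wm}\le2^{\beta/4}$ choices, because $m\le B/4$. Given $I'$, $Z_{I'}$ and $A_X$, at most $2^{\beta/4}$ values of $A_\xi$ satisfy the displayed inequality. Say which one it is. This takes $\beta/2$ bits per page.
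\end{itemize}
Since $|Y|>4|S|+R/1000$, the total length is at most $R\beta-R\beta/2000+2R$. The rule for recovering $A$ depends only on the coins, and $A$ is a uniform string of $R\beta$ bits. The claim follows.

In both cases Lemma~\ref{lem:served} shows that E1--E4 hold together with probability at most $1/4+o(1)$. This contradicts the lower estimate of $0.9$.
\end{proof}

\begin{remark}
Each cache in Theorem~\ref{thm:lower}, taken alone, can be handled with constant enlargement and a constant factor in misses by the cache-aware methods of~\cite{SCD,FLPR}. The loss arises from having to satisfy them all with one execution.
\end{remark}

\section{Conclusions}\label{sec:concl}

The emulation theorem of Sen, Chatterjee and Dumir has a randomized cache-oblivious counterpart, at a polylogarithmic cost in capacity, time, space and expected misses. With constant enlargement, or even enlargement $(\log N)^{1/2-\epsilon}$, the cost in misses on direct-mapped caches is polynomial.

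The two exponents of the logarithm, $1/2$ and $8$, do not match, and the emulator is not proposed as a practical one. We do not know whether polylogarithmic enlargement allows a constant factor in misses, or whether the emulation can be made deterministic. On the side of the lower bound, it remains to remove the assumption of value-blindness for caches with $M\ge B^2$, and to find the associativity at which constant enlargement becomes sufficient.

\appendix
\section{Bounding the probability of avoiding conflict}\label{app}

We prove Lemma~\ref{lem:served}, with the parameters of Section~\ref{sec:lower}. The first step shows that independent random units are very unlikely to fit.

\begin{lemma}\label{lem:fit}
Among the $n^{k/4}$ sequences of $k/4$ units of $\Omega$, the fraction that lie in distinct large blocks and form a set that fits is at most $\Delta^{-15m}$.
\end{lemma}

\begin{proof}
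Choose the sequence uniformly, and condition on any choice of distinct large blocks. The low $L$ bits of the unit numbers are then independent and uniform. Reveal them from the top, $g$ at a time, and consider $\cache_b$ for $b=L-g,L-2g,\dots,0$.

Suppose that the bits in positions $b+g$ and above are known. Then the set of $\cache_b$ that receives a unit is known, except for the lowest $g$ bits of its number. This divides the units into $(m/a)/2^g=k/(16a)$ classes. Within each class, form as many disjoint groups of $a+1$ units as possible. At most $k/16$ units are left over, so there are at least $3k/(16(a+1))\ge k/(16a)$ groups. Independently for each group, all its members receive the same $g$ new bits with probability $(16c)^{-a}$. When this happens, $a+1$ distinct blocks fall in one set. Hence the probability that the units fit is at most
\[
\exp\left(-\frac Lg\cdot\frac{k}{16a(16c)^a}\right)\le\exp(-15ck\ln\Delta). \qedhere
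\]
\end{proof}

If each page had to be read from one of a few verbatim copies, a union bound over the choice of copies would now finish the proof. For a general decoding relation, we obtain a substitute for the list of copies from the following form of~\cite[Theorem~1.1]{PP}.

\begin{theorem}[Park--Pham]\label{thm:pp}
There is an absolute constant $K\ge1$ with the following property. Let $\mathcal F$ be a family of subsets of an $n$-element set, $n\ge2$, that is closed under taking supersets. Let $W$ contain each element independently with probability $p>0$. If $\Pr[W\in\mathcal F]<1/2$, then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and
\[
\sum_{G\in\mathcal G}\left(\frac{p}{K\log n}\right)^{|G|}\le\frac12 .
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:served}]
Put $\eta=\Delta^{-16c}$. Since $c\le\sqrt{\log B}$, both $1/\eta$ and $2^L$ are $B^{o(1)}$. In particular $m2^L\le\eta^2R/2$.

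\emph{Easy pages.} Let $W$ contain each unit of $\Omega$ independently with probability $p=1/(1000c)$, so that its expected size is $R/1000$. Define
\[
\Easy(X,S)=\{\xi:\ \Pr[\xi\in\Det(X,S\cup W)]\ge1/2\}.
\]
By D1 this set grows with $S$. Its size is at most twice the expected size of $\Det(X,S\cup W)$, and so by D2 at most $8|S|+R/100$.

For each $X$ we build a set $P_X$ of units. Start with the empty set. As long as adding some $\eta^2R$ or fewer units would enlarge $\Easy(X,P_X)$ by more than $\eta R$ pages, add them. This happens at most $1/\eta$ times, so finally $|P_X|\le\eta R$. Put $E_X=\Easy(X,P_X)$. Then $|E_X|\le R/64$, and
\begin{equation}\label{eq:stable}
|\Easy(X,P_X\cup U)\setminus E_X|\le\eta R\qquad\text{whenever }|U|\le\eta^2R .
\end{equation}
By Markov's inequality, the probability that $x_i\in E_{x_{<i}}$ for more than $k/8$ indices $i$ is at most $1/8$. Call such tuples \emph{exceptional}.

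\emph{Lists.} A \emph{state} is a pair $(X,U)$, where $U\subseteq\Omega$ and $|U|\le m2^L$. For each state we construct a list $\mathcal G(\xi)$ of sets of units for every page $\xi$. Call a nonempty set \emph{small} if it has at most $8c$ units, and call its least unit its \emph{leader}.

Treat the pages in order, and maintain a set $P$ of popular units, initially empty. When $\xi$ is reached, let $S=P_X\cup U\cup P$. If $\xi\in\Easy(X,S)$, declare $\xi$ \emph{easy in this state} and give it the empty list. Otherwise apply Theorem~\ref{thm:pp} to the family $\{G:\xi\in\Det(X,S\cup G)\}$. From the resulting family discard the sets that meet $S$, and call the rest $\mathcal G(\xi)$. Then add to $P$ every unit that is by now the leader of a small set in the lists of $\eta^{-3}$ different pages. The lists have four properties.
\begin{enumerate}
\item[(a)] A list does not contain the empty set, and has at most $\Delta^j$ sets of size at most $j$. This holds because $\sum_{G}\Delta^{-|G|}\le1/2$.
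\item[(b)] If $\xi$ is not easy and $\xi\in\Det(X,I)$, then some set in $\mathcal G(\xi)$ is contained in $I\setminus U$. Indeed, $I\setminus S$ belongs to the family above by D1.
\item[(c)] Each unit is the leader of a small set in the lists of at most $\eta^{-3}$ pages, since later lists avoid $P$.
\item[(d)] At most $\eta R$ pages outside $E_X$ are easy. By (a), the final set $P$ has at most $R\Delta^{8c}\eta^3\le\eta^2R/2$ units, so \eqref{eq:stable} applies to $U\cup P$.
\end{enumerate}

\emph{Scripts.} A \emph{script} is a sequence of $k$ instructions. Each is either ``skip'' or a pair $(j,v)$ of positive integers with $v\le\Delta^j$, and the values $j$ sum to at most $m$. As $\Delta\ge1000$, the number of scripts is at most $2^{m+k}\Delta^m\le\Delta^{5m/4}$.

A script is run on a tuple $x$ as follows. Initially $U$ is empty. Step $i$ uses the lists of the state $(x_{<i},U)$. If the instruction is $(j,v)$ and $\mathcal G(x_i)$ has a $v$th set of size $j$, that set is \emph{selected}, and all large blocks that it meets are added to $U$. Otherwise nothing happens. Thus $|U|\le m2^L$ throughout, and no two selected sets meet the same large block. For a fixed script, the state at step $i$ depends only on $x_{<i}$.

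Suppose that $x$ is served by $I$ and is not exceptional. Build a script step by step. If $x_i\in\Det(x_{<i},I)$ and $x_i$ is not easy in the current state, use (b) to select a subset of $I\setminus U$. Otherwise skip. The selected sets are disjoint subsets of $I$, so their sizes sum to at most $m$. Hence this is a script, and at most $k/8$ of the selected sets are not small. Since $3k/4-3(k/8)\ge k/4$, one of the following events occurs for it.
\begin{quote}
\textbf{F1.} At $k/8$ or more steps, $x_i$ is easy in the current state but is not in $E_{x_{<i}}$.

\textbf{F2.} The script has at least $k/4$ instructions with $j\le8c$, the first $k/4$ of them all select a set, and the leaders of these sets fit.
\end{quote}

Now fix a script and let $x$ be random. By (d),
\[
\Pr[\mathrm{F1}]\le2^k\eta^{k/8}\le\Delta^{m/4-2m}.
\]
By (c), a step with $j\le8c$ produces any given leader with conditional probability at most $\eta^{-3}/R=c\eta^{-3}/n$. The leaders lie in distinct large blocks, so Lemma~\ref{lem:fit} gives
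\[
\Pr[\mathrm{F2}]\le(c\eta^{-3})^{k/4}\Delta^{-15m}\le\Delta^{m/4+12m-15m}.
\]
Summing over the scripts and adding the exceptional tuples, we find that $x$ is served with probability at most $1/8+\Delta^{-m/2}+\Delta^{-3m/2}<1/4$.
\end{proof}

\end{document}
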